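# Pruned superadditive duals are optimal extended formulations for integer programs of bounded cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take any integer program in equality form whose feasible solutions have $\ell_1$-norm at most $k$. We prove that constraints can be deleted from its finite superadditive dual so that the dual stays strong for every objective and yields a linear extended formulation of the integer hull of minimum size, up to a factor depending only on $k$. This holds for each instance, whatever the number of rows and the size of the entries. We obtain a combinatorial formula for the extension complexity up to that factor and, for fixed $k$, a polynomial-time algorithm that finds such a formulation. Conic packing problems in which at most $k$ columns fit are covered for every cone, provided the formulation records the residual right-hand side.

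**Keywords.** Superadditive duality · Extension complexity · Dynamic programming · Nonnegative rank

## 1 Introduction

Let $A\in\mathbb Z^{m\times n}$ have columns $a_1,\dots,a_n$, and let $0\neq b\in\mathbb Z^m$. We study

$$\max\{c^\top x:\ x\in X\},\qquad X:=\{x\in\mathbb Z^n_+:\ Ax=b\},\qquad P:=\operatorname{conv}X. \tag{IP}$$

The extension complexity $\operatorname{xc}(P)$ is the least number of inequalities in a linear extended formulation of $P$.

**Assumption 1.** $X\ne\emptyset$ and $\|x\|_1\le k$ for all $x\in X$. Repeated columns, and columns used by no $x\in X$, have been deleted.

This class includes subset-sum problems with large items, multiple-choice programs with $k$ groups, and valued constraint satisfaction problems with $k$ constraints over arbitrarily large domains.

Ajayi, Gupte, Khademi and Schaefer [AGKS] derive an extended formulation for bounded conic programs from a finite superadditive dual. It has a variable for every pair of right-hand sides that can be added, and they do not address its minimality. Deleting unnecessary pairs makes it smaller. We ask whether some unrelated formulation can be much smaller than everything obtained in this way.

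### 1.1 Our Contributions

Under Assumption 1 the answer is no, for every $A$ and $b$. A greedy rule prunes the superadditive dual to a formulation within a factor $C_k$ of the smallest linear extended formulation. Up to the same factor, we express $\operatorname{xc}(P)$ by a packing number defined through partial sums of columns. For multiple-choice programs, the lower bound extends to all constant-factor relaxations, up to an additive term of order $n$.

The constant $C_k$ is very large and we do not estimate it. Some dependence on $k$ is necessary: the assignment polytope has $k^2$ inequalities, whereas $(\max,+)$ recursions for it have exponential size [JS82]. We make no claim about semidefinite formulations.

### 1.2 Related Work

Dynamic programs give extended formulations [MRC90], and Lasserre [Las04] uses superadditivity to describe integer hulls. These are upper bounds. Exponential-type lower bounds for specially constructed knapsack polytopes appear in [PV13, AT15], and Pelleriti and Pokutta [PP26] recently reached $2^{\Omega(n)}$. Lower bounds in terms of treewidth appear in [Abo+19, FMP22]. For constraint satisfaction, hierarchies are known to be optimal up to losses in the exponent [CLRS16, KL26]. These results concern particular families or worst cases. We know of no earlier result that determines the extension complexity of every instance of (IP) under Assumption 1.

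Tight bounds are known in the weaker model of monotone circuits, for homomorphism polynomials [KPR23] and sum-product queries [FKZ24]. The idea of using different trees for different solutions is central to Marx's submodular width [Mar13].

Our proof borrows several other ideas. Testing a factorization against a locally nonnegative signed measure follows [CLRS16]. Unravelling local views into a tree is standard in the theory of local consistency [GS17]. We make the unravelling finite by a theorem of Herwig and Lascar [HL00]; compare the acyclic covers of [Ott12]. Our count of large Fourier coefficients is in the spirit of Chang's lemma [Cha02].

### 1.3 Background on Superadditive Duality

Let $S:=\{Ax':\ x'\in\mathbb Z^n_+,\ 0\ne x'\le x\text{ for some }x\in X\}$. Let $\Gamma$ be a set of pairs $(\beta,\beta')$ with $\beta,\beta',\beta+\beta'\in S$. The *pruned dual* is

$$\inf\big\{f(b):\ f\in\mathbb R^S,\ \ f(a_j)\ge c_j\ \ \forall j,\ \ f(\beta+\beta')\ge f(\beta)+f(\beta')\ \ \forall(\beta,\beta')\in\Gamma\big\}. \tag{1}$$

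It is the LP dual of maximizing $c^\top x$ over

$$\sum_j x_j\mathbf e_{a_j}+\sum_{(\beta,\beta')\in\Gamma}u_{\beta\beta'}\big(\mathbf e_{\beta+\beta'}-\mathbf e_\beta-\mathbf e_{\beta'}\big)=\mathbf e_b,\qquad x,u\ge0. \tag{2}$$

The value function of (IP) is finite on $S$ and feasible in (1). Hence (2) always projects into $P$. Call $\Gamma$ *strong* if (1) has the value of (IP) for every $c$. Equivalently, (2) is an extended formulation of $P$, of size $n+|\Gamma|$.

If the columns of every vertex of $P$ can be added up, two partial sums at a time, using only pairs in $\Gamma$, then $\Gamma$ is strong: let $u$ count the additions.

## 2 Main Results and Outline

Let $\sigma$ be the least size of a strong $\Gamma$.

**Notation.** We write a vertex $x$ of $P$ as the list $y=(y_1,\dots,y_\ell)$ of its columns, with repetitions and in order of index. Its *length* is $\ell=\|x\|_1$. Put $y(J):=\sum_{j\in J}y_j$.

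For $\ell\ge3$, a *cubic tree* has leaves $1,\dots,\ell$ and internal nodes of degree three. Each internal node splits $[\ell]$ into three *branches* $J_1,J_2,J_3$. The *triple* of $y$ at that node is $(y(J_1),y(J_2),y(J_3))$.

**Definition 1.** A set of vertices of the same length $\ell\ge 3$ is *separated* if every cubic tree has a node at which their triples are pairwise distinct. Let $\pi$ be the largest size of a separated set.

**Theorem 2.1.** *For every $k$ there is $C_k$ such that, under Assumption 1, any two of the numbers*
$$\operatorname{xc}(P)+1,\qquad n+\sigma,\qquad n+\pi$$
*are within a factor $C_k$ of each other. For fixed $k$, a strong $\Gamma$ with $n+|\Gamma|\le C_k(\operatorname{xc}(P)+1)$ can be found in polynomial time.*

For example, every set of vertices of length three is separated. So for $k=3$, no formulation improves on listing the vertices by more than a constant factor.

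**Theorem 2.2.** *Under Assumption 1, suppose the columns form $k$ consecutive groups and every $x\in X$ takes exactly one column from each group. Let $0<\varepsilon\le1$, and let $R\supseteq P$ be a polyhedron with $\inf_R c^\top x\ge\varepsilon\min_P c^\top x$ for all $c\in\{0,1\}^n$. Then $n+\sigma\le C_{k,\varepsilon}\,(n+\operatorname{xc}(R))$.*

Now let $K$ be any closed convex cone. Put $X_K:=\{x\in\mathbb Z^n_+:Ax\preccurlyeq_K b\}$ and
$$P_K:=\operatorname{conv}\{(x,\mathbf e_{b-Ax}):\ x\in X_K\}.$$
A linear objective on $P_K$ is $c^\top x+g(b-Ax)$ with $g$ arbitrary. For packing problems, taking $g$ to be the value function of the continuous variables gives the decomposition used in [AGKS].

**Corollary 2.3.** *If $X_K$ satisfies Assumption 1, then Theorem 2.1 holds for $P_K$ with constant $C_{k+1}$. The relevant system has right-hand side $(b,1)$, the columns $(a_j,0)$, and a column $(r,1)$ for each residual $r=b-Ax$, $x\in X_K$.*

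This follows because $P_K$ is the integer hull of that system. The corollary does not concern the projection of $P_K$ onto $x$ alone.

For a graph $(V,E)$, the *marginal polytope* with $q$ labels is the convex hull, over all labellings $V\to[q]$, of the $0/1$ vectors recording the pair of labels on each edge.

**Corollary 2.4.** *Fix a graph of minimum degree at least two and treewidth $w$. As $q\to\infty$, its marginal polytope has extension complexity $\Theta(q^{w+1})$. For fixed $\varepsilon$, the lower bound also holds for the relaxations in Theorem 2.2.*

### 2.1 Outline of our Proofs

Section 3 keeps a vertex only if it cannot be assembled from partial sums of vertices kept earlier. The differences between kept vertices then have zero-sum patterns that support no cubic tree. We must show that every formulation pays for each such vertex.

Section 4 turns the absence of a tree into a finite constraint system that is unsatisfiable but has consistent local distributions. Section 5 hashes columns into this system to obtain random valid inequalities. It then constructs a test function whose pairing with the slack matrix is negative and proportional to the number of vertices. Each nonnegative rank-one term can account for only a constant part of this deficit. Section 6 combines the bounds.

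## 3 Pruning the Dual

Fix a partition of $[\ell]$ into *blocks*. Let $\mathcal L$ be the lattice of vectors in $\mathbb Z^\ell$ that sum to zero and are constant on blocks. The *type* of a list $v$ is
$$\tau(v):=\{J\subseteq[\ell]:\ v(J)=0\}.$$
It is closed under disjoint unions.

**Definition 2.** A set $\mathcal T$ of types of vectors in $\mathcal L$ is *admissible* if

1. each singleton $\{j\}$ belongs to some $\tau\in\mathcal T$, and
2. every cubic tree has a node whose three branches do not belong to a common $\tau\in\mathcal T$.

Choose a linear map $\lambda:\mathbb Z^m\to\mathbb Z$ that is nonzero on every nonzero signed sum of at most $2k$ columns. For vertices $y,y'$ of equal length, $\tau(y-y')=\tau(\lambda(y-y'))$.

Suppose a vertex uses the distinct columns $a^1,\dots,a^d$ with multiplicity vector $\mathbf n^*$. Its *shape* is $(\mathbf n^*,\mathcal M)$, where
$$\mathcal M:=\Big\{\mathbf n\in\mathbb Z^d_+:\ \sum_i n_ia^i=b\Big\}.$$
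The number of shapes is bounded in terms of $k$, and $\mathbf n^*$ is a vertex of $\operatorname{conv}\mathcal M$. The shape determines the blocks, namely the sets of positions holding equal columns.

**Lemma 3.1.** *There is a set $\mathcal B$ of vertices, computable in polynomial time for fixed $k$, with these properties.*

1. *$\mathcal B$ consists of $O_k(n)$ vertices together with $O_k(1)$ sets $Y$. Each $Y$ has a single shape, and the types $\tau(y-y')$ of distinct $y,y'\in Y$ lie in one admissible family.*
2. *Each such $Y$ is separated, and $\pi\le3^k|\mathcal B|$.*
3. *The pairs $(y(J),y(J'))$, for $y\in\mathcal B$ and disjoint nonempty $J,J'$, form a strong $\Gamma$ with $|\Gamma|\le 3^k|\mathcal B|$.*

*Proof.* Enumerate $X$ and find the vertices by linear programming. Keep all vertices of length at most two; there are $O(n)$ of them. Treat each remaining shape separately. First keep at most $kn$ vertices, so that every (position, column) pair occurring in this shape occurs in a kept vertex.

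Now scan the other vertices $y$ of the shape. Let $\mathcal T(y)$ be the set of types $\tau(y-y')$ over the vertices $y'$ of this shape kept so far. It satisfies condition 1 of Definition 2. Keep $y$ if it also satisfies condition 2. Grouping the vertices kept in the scan by shape and by $\mathcal T(y)$ proves the first claim.

The triples of $y$ and $y'$ agree at a node exactly when its branches lie in $\tau(y-y')$. Hence each $Y$ is separated. Also, every vertex of length at least three has a cubic tree at each node of which it shares its triple with a member of $\mathcal B$.

Given a separated set, take this tree for each of its members and choose a node that distinguishes the set. The branches of that node and the corresponding member of $\mathcal B$ determine the vertex. Thus $\pi\le3^k|\mathcal B|$.

Finally, root the tree of a vertex at an edge and add its columns from the leaves upward. Every addition is a pair in $\Gamma$, so $\Gamma$ is strong. □

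## 4 Local Consistency without a Tree

A homomorphism of relational structures is a map, not necessarily injective, that preserves the relations. A structure is *$\mathcal F$-free* if no member of $\mathcal F$ has a homomorphism into it.

**Theorem 4.1** ([HL00, Theorem 3.2])**.** *Let $\mathcal F$ be a finite set of finite structures in a finite relational language. Let $M$ be a possibly infinite $\mathcal F$-free structure and $M_0$ a finite substructure. Suppose some partial automorphisms of $M_0$ each extend to an automorphism of $M$. Then they each extend to an automorphism of one finite $\mathcal F$-free structure containing $M_0$.*

Fix an admissible $\mathcal T$ and put $\mathcal T_j:=\{\tau\in\mathcal T:\{j\}\notin\tau\}$.

**Lemma 4.2.** *There are a finite set $\Sigma$, sets $R_j\subseteq\Sigma^{\mathcal T_j}$ that coincide within blocks, and a function $D:\Sigma^{\mathcal T}\to\mathbb R$ of total sum $1$, such that:*

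1. *summing $D$ over any one coordinate gives a nonnegative function;*
2. *the marginal of $D$ on $\mathcal T_j$ is supported on $R_j$;*
3. *there is no choice of $s^j\in R_j$, $j\in[\ell]$, for which $\{j:\tau\in\mathcal T_j,\ s^j_\tau=s\}\in\tau$ for all $\tau\in\mathcal T$ and $s\in\Sigma$.*

*Proof.* For each $j$ choose $\tau_j\in\mathcal T$ containing $\{j\}$, with the same choice throughout a block. Our language has one relation $E_\tau$ for each $\tau$, with coordinates indexed by $\mathcal T\setminus\{\tau\}$.

*Forbidden structures.* For each $\tau$ choose a partition $\Pi_\tau$ of $[\ell]$ into members of $\tau$, in which $\{j\}$ is a part whenever $\{j\}\in\tau$. Form the structure whose elements are the pairs $(\tau,\text{part of }\Pi_\tau)$. For each $j$, put in $E_{\tau_j}$ the tuple of parts containing $j$. Let $\mathcal F$ consist of the structures arising from all such choices.

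*An infinite model.* Let $\mathsf T$ be the universal covering tree of the complete graph on $\mathcal T$. Its nodes are labelled by types, and each node has one neighbour of each other label. The elements of $M$ are the pairs $(\tau,C)$, where $C$ is a component of $\mathsf T$ after deleting the nodes labelled $\tau$. A node $v$ labelled $\tau$ lies in one such component for each $\tau'\ne\tau$. Call this tuple $\mathbf a(v)$ and put it in $E_\tau$. Deck transformations of $\mathsf T$ induce automorphisms of $M$ and act transitively on the nodes with a given label.

Suppose a member of $\mathcal F$ maps into $M$, its $j$-th tuple going to $\mathbf a(v_j)$. If $j\ne j'$ lie in one part of $\Pi_\tau$, the path from $v_j$ to $v_{j'}$ has no node labelled $\tau$, endpoints included. Attach a new leaf $j$ to $v_j$ and take the subtree spanned by these leaves.

At a node labelled $\tau$, each part of $\Pi_\tau$ lies in a single branch. So every union of branches at that node belongs to $\tau$. Suppress nodes of degree two and split nodes of degree above three. The resulting cubic tree contradicts admissibility. Hence $M$ is $\mathcal F$-free.

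*A finite model.* Pick a node $v_\tau$ of each label, and let $M_0$ be induced on the entries of the tuples $\mathbf a(v_\tau)$. Adjacent nodes labelled $\tau,\tau'$ have tuples that agree outside $\{\tau,\tau'\}$. Therefore a deck transformation carries $\mathbf a(v_{\tau'})$ to $\mathbf a(v_\tau)$ on these coordinates. Apply Theorem 4.1 to the resulting partial automorphisms, and let $\Sigma$ be the finite structure obtained.

Let $\mu_\tau$ be the law of the image of $\mathbf a(v_\tau)$ under a uniformly random automorphism of $\Sigma$. It is supported on $E_\tau$, and $\mu_\tau,\mu_{\tau'}$ have equal marginals outside $\{\tau,\tau'\}$. For nonempty $\mathcal S\subseteq\mathcal T$, let $\mu_{\mathcal S}$ be the common marginal outside $\mathcal S$ of the $\mu_\tau$, $\tau\in\mathcal S$. With $\delta$ a fixed point mass on $\Sigma$, set
$$D:=\sum_{\mathcal S\ne\emptyset}(-1)^{|\mathcal S|+1}\,\mu_{\mathcal S}\otimes\delta^{\otimes\mathcal S}.$$

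On summing over coordinate $\tau$, the terms $\mathcal S$ and $\mathcal S\cup\{\tau\}$ cancel, leaving $\mu_\tau$. This gives claim 1 and total sum $1$. Let $R_j$ be the projection of $E_{\tau_j}$ onto $\mathcal T_j$, which gives claim 2.

A choice violating claim 3 defines partitions $\Pi_\tau$ from its level sets and the singletons in $\tau$. Extending each $s^j$ to a tuple of $E_{\tau_j}$ then maps a member of $\mathcal F$ into $\Sigma$, which is impossible. □

## 5 A Lower Bound on Nonnegative Rank

A *cover* is a list $\phi$ of functions $\phi_1,\dots,\phi_\ell:\mathbb Z\to\{0,1\}$, equal within blocks, such that $\sum_j\phi_j(z_j)\ge1$ for every $z\in\mathbb Z^\ell$ with sum zero. Here $z$ need not be constant on blocks.

**Proposition 5.1.** *Let $\mathcal T$ be admissible and $0<\varepsilon\le1$. Let $Y\subset\mathcal L$ be finite, with $\tau(y-y')\in\mathcal T$ for all distinct $y,y'\in Y$. Then the matrix*
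$$M(y,\phi):=\sum_j\phi_j(y_j)-\varepsilon,$$
*indexed by $Y$ and all covers, has nonnegative rank at least $|Y|/C_{\ell,\varepsilon}$.*

There are finitely many choices of blocks and of $\mathcal T$ for each $\ell$, so constants may depend on them. No constant depends on $Y$. We use an integer parameter $t$, which is fixed at the end, and asymptotic notation refers to $t\to\infty$.

### 5.1 Random Covers

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(\theta)=\exp(2\pi\mathrm i\theta)$. Let $\|\cdot\|$ be the largest distance of a coordinate from $0$. Let $\mathbb T_0\subseteq\mathbb T^\ell$ be the group of vectors that sum to zero and are constant on blocks. All integrals use Haar probability measures. Put $\gamma:=2^{-\ell-3}/\ell$ and
$$\mathcal G_\tau:=\{\zeta\in\mathbb T_0:\ \zeta(J)=0\text{ for }J\in\tau,\ \ \|\zeta(J)\|\ge2^{-\ell-2}\text{ for }J\notin\tau\}.$$
A union bound over $J$, with $\theta$ uniform, shows that
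$$v\in\mathcal L,\ \tau(v)=\tau\quad\Longrightarrow\quad \theta v\in\mathcal G_\tau\text{ for some }\theta\in\mathbb T. \tag{3}$$

For each $\tau\in\mathcal T$, fix a finite $\gamma/4$-net $\mathcal N_\tau\subseteq\mathcal G_\tau$ and a vector $v^\tau\in\mathcal L$ of type $\tau$. Fix a prime $p>\max_\tau\|v^\tau\|_1$. Let $G:=\prod_{\tau\in\mathcal T}\mathbb F_p^\Sigma$, with unit vectors $\mathbf e_{\tau,s}$. Embed $\Sigma^{\mathcal T}$ in $G$ by $s\mapsto\sum_\tau\mathbf e_{\tau,s_\tau}$, and extend $D$ by zero. Call $u\in G$ *$j$-good* if its components in $\mathcal T_j$ are the unit vectors of a tuple in $R_j$.

Take an index set $I$ containing a *batch* of $t$ indices for each triple $(\tau,s,\zeta)$ with $\tau\in\mathcal T$, $s\in\Sigma$ and $\zeta\in\mathcal N_\tau$. For $i$ in that batch, write $\tau^i=\tau$, $\zeta_i=\zeta$ and $\mathbf e_i=\mathbf e_{\tau,s}$. Choose independent uniform $\theta_i\in\mathbb T$ and $\alpha_i\in\mathbb T_0$, and put
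$$h_i(z):=\theta_i z+\alpha_i .$$

To define $\phi_j(z_j)$, look for bits $\beta_{ij}$ with $\|h_i(z)_j-\beta_{ij}\zeta_{ij}\|\le\gamma$, taking $\beta_{ij}=0$ when $\{j\}\in\tau^i$. These bits are unique if they exist. Set $\phi_j(z_j)=0$ if they all exist and $u^j:=\sum_i\beta_{ij}\mathbf e_i$ is $j$-good. Otherwise set $\phi_j(z_j)=1$.

**Lemma 5.2.** *Every outcome $\phi$ is a cover.*

*Proof.* The functions agree within blocks. Suppose $z$ sums to zero and every $\phi_j(z_j)=0$. Put $J_i:=\{j:\beta_{ij}=1\}$. Since $h_i(z)$ sums to zero, $\|\zeta_i(J_i)\|\le\ell\gamma<2^{-\ell-2}$, and so $J_i\in\tau^i$.

It follows that $\sum_jv^\tau_j\,u^j_\tau=0$ in $\mathbb F_p^\Sigma$ for each $\tau$. Let $s^j\in R_j$ be the tuple encoded by $u^j$. Coordinate $s$ of this identity says that $v^\tau$ sums to $0$ modulo $p$ over $\{j:\tau\in\mathcal T_j,\ s^j_\tau=s\}$. By the choice of $p$, this set belongs to $\tau$. That contradicts Lemma 4.2(3). □

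### 5.2 The Test Function

Let $H:=t^2$. Let $g_1$ be the Fejér mean of degree $H$ of the indicator of $[-3\gamma/4,3\gamma/4]$, and put $g(z):=\prod_jg_1(z_j)$. For large $t$,
$$0\le g\le1,\qquad g(z)\ge\tfrac12\ \text{ if }\|z\|\le\gamma/2,\qquad g(z)=O(1/H)\ \text{ if }\|z\|>\gamma.$$
Thus $\kappa:=\int_{\mathbb T_0}g$ is bounded below by a positive constant. Define
$$W(y):=\sum_{\beta\in\{0,1\}^I}D\Big(\sum_i\beta_i\mathbf e_i\Big)\prod_{i\in I}\tfrac12\,g\big(h_i(y)-\beta_i\zeta_i\big). \tag{4}$$

**Lemma 5.3.** *Uniformly in $y\in\mathcal L$, we have $\mathbb E[W(y)M(y,\phi)]=\kappa^{|I|}\big(-\varepsilon/|G|+o(1)\big)$.*

*Proof.* The $h_i(y)$ are independent and uniform on $\mathbb T_0$, and they determine $M(y,\phi)$. So the expectation is $\kappa^{|I|}\,\mathbb E[D(u)M]$ in the following experiment. The bits $\beta_i$ are fair, $u=\sum_i\beta_i\mathbf e_i$, and the differences $h_i(y)-\beta_i\zeta_i$ are independent with density $g/\kappa$.

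With probability $1-O(1/t)$, all these differences have norm at most $\gamma$. Then $M=\#\{j:u\text{ is not }j\text{-good}\}-\varepsilon$. The law of $u$ tends to the uniform law on $G$. By Lemma 4.2(2), the sum over $G$ of $D$ times this last function is $-\varepsilon$. □

Expand $D=\sum_\chi\widehat D(\chi)\chi$ in characters of $G$. Then
$$W(y)=\sum_\chi\widehat D(\chi)\prod_{i\in I}w_{i,\chi}(h_i(y)),\qquad w_{i,\chi}:=\tfrac12\big(g+\chi(\mathbf e_i)\,g(\cdot-\zeta_i)\big). \tag{5}$$
We have $|w_{i,\chi}|\le w_{i,1}\le1$ and $\int_{\mathbb T_0} w_{i,1}=\kappa$.

### 5.3 Cancellation on Spread Sets

Let $U\subseteq Y$ with $|U|\ge2$. Let $\Lambda$ be the lattice of all $\xi\in\mathbb Z^\ell$ for which $\xi\cdot y$ is constant on $U$. The quotient $\mathbb Z^\ell/\Lambda$ is torsion-free. So the annihilator $\mathbb T_U$ of $\Lambda$ is a connected subgroup of $\mathbb T_0$, and it contains $\theta(y-y')$ for all $y,y'\in U$ and $\theta\in\mathbb T$.

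By (3), we can choose $\tau_U\in\mathcal T$ and $\zeta\in\mathcal N_{\tau_U}$ within $\gamma/4$ of $\mathbb T_U$. Let $\chi$ be nontrivial on the factor $\tau_U$ of $G$. Choose $s$ with $\omega:=\chi(\mathbf e_{\tau_U,s})\ne1$, and let $B$ be the batch of $(\tau_U,s,\zeta)$. The functions $w_{i,\chi}$, $i\in B$, all equal one function $w$. For $\xi\in\mathbb Z^\ell/\Lambda$, put
$$w_\xi(h):=\int_{\mathbb T_U}w(h+z)\,e(-\xi\cdot z)\,dz,\qquad\rho(h):=\max_\xi|w_\xi(h)|\le1.$$

The function $w_\xi$ collects the Fourier terms of $w$ in the class $\xi$. At most $Q:=(2H+1)^\ell$ classes occur, and $\rho$ is invariant under $\mathbb T_U$.

**Lemma 5.4.** *There is $\delta_0>0$, independent of $t$, $U$ and $\chi$, with $\int_{\mathbb T_0}\rho\le(1-\delta_0)\kappa$. As $U$ and $\chi$ vary, only $t^{O(1)}$ pairs $(B,\rho)$ arise.*

*Proof.* Let $m_0(h)$ and $m_1(h)$ be the averages of $g$ and $g(\cdot-\zeta)$ over $h+\mathbb T_U$. A nontrivial character of $\mathbb T_U$ is uniformly distributed on the circle. Its integral against a $[0,1]$-valued function of mean $m$ therefore has modulus at most $\sin(\pi m)/\pi\le m-m^3$. For the trivial character,
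$$|m_0+\omega m_1|\le m_0+m_1-(2-|1+\omega|)\min(m_0,m_1).$$
Since $\omega$ is a nontrivial $p$-th root of unity, there is a constant $\delta_1>0$ with
$$\rho\le\tfrac12(m_0+m_1)-\delta_1\min(m_0,m_1)^3.$$

Let $O:=\{z\in\mathbb T_0:\|z\|\le\gamma/4\}$. Because $\zeta$ is within $\gamma/4$ of $\mathbb T_U$, both $m_0(h)$ and $m_1(h)$ are at least half the average of $\mathbb 1_O$ over $h+\mathbb T_U$. Jensen's inequality gives $\int\rho\le\kappa-\delta_1(\operatorname{vol}(O)/2)^3$. As $\kappa\le1$, the first claim follows.

Given $B$ and $\omega$, the function $\rho$ depends only on the rational span of $\Lambda\cap[-2H,2H]^\ell$. There are at most $(4H+1)^{\ell^2}$ such spans. □

Call $U$ *spread* if every integer linear form that is not constant on $U$ takes each value at most $|U|^{1/2}$ times. Put $\nu:=2^{\ell+2}+2$.

**Lemma 5.5.** *Let $U$ be spread, and fix complex numbers $\psi_y$ with $|\psi_y|\le1$. With probability at least $1-C_t|U|^{-\nu/2}$,*
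$$\Big|\sum_{y\in U}\psi_y\prod_{i\in B}w(h_i(y))\Big|\le\sum_{y\in U}\Big(Q^{\nu\ell}\,|\psi_y|\prod_{i\in B}\rho(h_i(y))+\frac{\kappa^{|I|}}t\Big).$$

*Proof.* Fix $y^0\in U$. The sum on the left equals
$$\sum_{\Xi=(\xi_i)_{i\in B}}F(\Xi)\prod_{i\in B}w_{\xi_i}(h_i(y^0)),\qquad F(\Xi):=\sum_{y\in U}\psi_y\,e\Big(\sum_{i\in B}\theta_i\,\xi_i\cdot(y-y^0)\Big).$$
There are at most $Q^t$ terms. Put $\eta:=\kappa^{|I|}Q^{-t}/t$, and call $\Xi$ *large* if $|F(\Xi)|\ge\eta|U|$. The terms that are not large contribute at most $|U|\kappa^{|I|}/t$. Since $\rho(h_i(y))$ is constant on $U$, the inequality holds whenever at most $Q^{\nu\ell}$ terms are large.

Using a basis of $\mathbb Z^\ell/\Lambda$, regard $\Xi$ as an integer matrix with $t$ rows and at most $\ell$ columns. Suppose the columns of all large matrices span a space of dimension at most $\nu\ell$. Then some $\nu\ell$ rows determine each of these matrices, so there are at most $Q^{\nu\ell}$ of them. Otherwise there are large $\Xi_1,\dots,\Xi_\nu$, each with a column outside the span of the columns of its predecessors.

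Fix any sequence with this independence property, and fix $j\le\nu$. Choose an integer row vector $\mathbf b$ with $\mathbf b\,\Xi_{j'}=0$ for $j'<j$ and $\mathbf b\,\Xi_j\ne0$. Replace $(\theta_i)_{i\in B}$ by $(\theta_i+\mathbf b_i\vartheta)_{i\in B}$, with $\vartheta$ uniform on $\mathbb T$. This preserves the distribution and leaves $F(\Xi_{j'})$ unchanged for $j'<j$.

The form $\mathbf b\,\Xi_j$ is not constant on $U$. By orthogonality and spreadness, the mean of $|F(\Xi_j)|^2$ over $\vartheta$ is at most $|U|^{3/2}$. So, given that its predecessors are large, $\Xi_j$ is large with probability at most $\eta^{-2}|U|^{-1/2}$. A union bound over sequences gives failure probability at most $Q^{t\nu}\eta^{-2\nu}|U|^{-\nu/2}$. □

### 5.4 Proof of Proposition 5.1

Summing over the pairs $(B,\rho)$ in Lemma 5.4, define
$$\Psi(y):=\|\widehat D\|_1\Big(\frac{\kappa^{|I|}}t+Q^{\nu\ell}\sum_{(B,\rho)}\ \prod_{i\in B}\rho(h_i(y))\prod_{i\notin B}w_{i,1}(h_i(y))\Big)\ \ge0 .$$
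By that lemma,
$$\mathbb E\,\Psi(y)\le\kappa^{|I|}\big(O(1/t)+t^{O(1)}(1-\delta_0)^t\big)=o(\kappa^{|I|}).$$
Put $V:=W+\Psi$. Since $0\le M\le\ell$, Lemma 5.3 lets us fix $t$ and a constant $\delta_2>0$ such that
$$\mathbb E\sum_{y\in Y}V(y)M(y,\phi)\le-\delta_2|Y|. \tag{6}$$

Write $(\cdot)_-$ for the negative part.

**Claim 1.** *There is a constant $C$ with $\mathbb E\big(\sum_{y\in Y'}V(y)\big)_-\le C$ for every $Y'\subseteq Y$.*

*Proof of Claim.* First let $U$ be spread with $|U|\ge2$. In (5), the characters trivial on the factor $\tau_U$ sum to the expression (4) with $D$ replaced by its average over that factor. This is nonnegative by Lemma 4.2(1).

For each other $\chi$, condition on the hashes outside its batch $B$ and apply Lemma 5.5 with $\psi_y=\prod_{i\notin B}w_{i,\chi}(h_i(y))$. Except with probability $O(|U|^{-\nu/2})$, these characters together contribute at most $\sum_U\Psi$ in absolute value. As $W$ is bounded, there is a constant $C'$ with
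$$\mathbb E\Big(\sum_{y\in U}V(y)\Big)_-\le C'|U|^{1-\nu/2}. \tag{7}$$
After increasing $C'$, this also holds for singletons.

Every set of $N$ points has a spread subset of size at least $N^{2^{-\ell}}$. Indeed, while the current set is not spread, pass to a level set larger than the square root of its size. Each step increases the rank of $\Lambda$, so there are at most $\ell$ steps.

Remove such subsets from $Y'$ one at a time. By (7) and the choice of $\nu$, the subset removed when $N$ points remain contributes at most $C'N^{-2}$. The values of $N$ are distinct, so the total is bounded. □

Now suppose $M(y,\phi)=\sum_{i=1}^r p_i(y)q_i(\phi)$ with nonnegative factors. We may take $q_i$ to depend only on the column $M(\cdot,\phi)$, which has finitely many possible values. Normalize $\max_yp_i(y)=1$, so that $q_i\le\ell$.

Each $p_i$ is a convex combination of indicators of subsets of $Y$. Claim 1 therefore gives
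$$\mathbb E\Big[q_i(\phi)\sum_yp_i(y)V(y)\Big]\ge-\ell C.$$
Summing over $i$ and comparing with (6) yields $r\ge\delta_2|Y|/(\ell C)$. □

## 6 Optimality of the Pruned Dual

We use the factorization theorem [Yan91, BFPS15]. For any points of a polyhedron $R$ and any inequalities valid for $R$, the matrix of slacks has nonnegative rank at most $\operatorname{xc}(R)+1$.

### 6.1 Passing to a Face

**Lemma 6.1.** *Each set $Y$ in Lemma 3.1 has $|Y|=O_k(\operatorname{xc}(P)+1)$.*

*Proof.* Let $(\mathbf n^*,\mathcal M)$ be its shape. For $y\in Y$ with distinct columns $a^i(y)$, consider the nonzero integers
$$\lambda\big(a^i(y)-a^{i'}(y)\big)\quad(i\ne i'),\qquad\lambda\Big(\sum_in_ia^i(y)-b\Big)\quad(\mathbf n\in\mathbb Z^d_+\setminus\mathcal M,\ \|\mathbf n\|_1\le k).$$
There are at most $N=N(k)$ of them. For uniform $\theta\in\mathbb T$, all their products with $\theta$ have norm at least $1/(4N)$ with probability at least $1/2$. Fix a $\theta$ for which this holds on half of $Y$.

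Put $\delta:=1/(10kN)$. By pigeonhole, that half contains a set $Y'$ with $|Y'|=\Omega_k(|Y|)$ and a member $y^0$ such that, for all $y\in Y'$ and all $i$,
$$a^i(y)\in A_i:=\{\text{columns }a:\ \|\theta\lambda(a-a^i(y^0))\|\le\delta\}.$$
The sets $A_i$ are disjoint.

Suppose $x\in X$ uses $n_i$ columns from each $A_i$ and no others. Then $\|\theta\lambda(\sum_in_ia^i(y^0)-b)\|\le k\delta<1/(4N)$, so $\mathbf n\in\mathcal M$. Since $\mathbf n^*$ is a vertex of $\operatorname{conv}\mathcal M$, those $x$ with $\mathbf n=\mathbf n^*$ span a face $P'$ of $P$. This face contains $Y'$.

Given a cover $\phi$, assign to $a\in A_i$ the cost $\phi_j(\lambda(a-a^i(y^0)))$, where $j$ is any position in block $i$. Every point of $P'$ has cost at least $1$. The slacks of these inequalities on $Y'$ form the matrix of Proposition 5.1 for $\varepsilon=1$ and the set $\{\lambda(y-y^0):y\in Y'\}$. Hence $|Y'|=O_k(\operatorname{xc}(P')+1)$, and $\operatorname{xc}(P')\le\operatorname{xc}(P)$. □

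### 6.2 Proof of Theorem 2.1

Choose vertices successively, each using a column not used before. This gives at least $n/k$ linearly independent vertices. So $n\le k(\dim P+1)\le k(\operatorname{xc}(P)+1)$.

Let $\Gamma$ and $\mathcal B$ come from Lemma 3.1, and let $\lesssim$ hide factors depending only on $k$. Lemmas 3.1 and 6.1 give
$$\operatorname{xc}(P)+1\ \lesssim\ n+\sigma\ \le\ n+|\Gamma|\ \lesssim\ n+\pi\ \lesssim\ n+|\mathcal B|\ \lesssim\ \operatorname{xc}(P)+1 .$$
The algorithm is that of Lemma 3.1. □

### 6.3 Proof of Theorem 2.2

Position $j$ of every vertex now holds a column of group $j$, and all blocks are singletons. Fix a set $Y$ from Lemma 3.1 and $y^0\in Y$. For a cover $\phi$, give a column $a$ of group $j$ the cost $\phi_j(\lambda(a-y^0_j))$.

This $0/1$ cost is at least $1$ on $P$, hence at least $\varepsilon$ on $R$. Proposition 5.1 gives $|Y|=O_{k,\varepsilon}(\operatorname{xc}(R)+1)$. The claim follows from Lemma 3.1. □

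### 6.4 Proof of Corollary 2.4

The upper bound is the junction tree formulation [WJ08]. For the lower bound, assign to the edges $e$ at each $u\in V$ the numbers $d_{u,e}=1,\dots,1,1-\deg u$. They sum to zero, and no nonempty proper subset does. For an edge $e=uv$ and labels $i,i'$, create the column
$$\mathbf e_e+d_{u,e}\,\mathbf e_{u,i}+d_{v,e}\,\mathbf e_{v,i'},$$
and put $b=\sum_e\mathbf e_e$. Then $P$ is the marginal polytope, with $k=|E|$ and $n=|E|q^2$.

At a node of a cubic tree, the triple reveals the label of every $u$ whose edges meet at least two branches. Since all degrees are at least two, these sets of $u$ form a tree decomposition of the graph. Thus some node reveals at least $w+1$ labels.

For large $q$, take a prime $q'\in[q/2,q]$ with $q'\ge|V|$, and identify $V$ with a subset of $\mathbb F_{q'}$. The labellings given by polynomials of degree at most $w$ are determined by any $w+1$ labels. They form a separated set, so $\pi\ge(q/2)^{w+1}$. Since $w\ge2$, we have $n=o(q^{w+1})$. Theorems 2.1 and 2.2 finish the proof. □
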